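# ON THE OPTIMAL DIRECTION IN HYBRID KERNEL STEIN VARIATIONAL GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid kernel Stein variational gradient descent (h-SVGD) uses one kernel to attract particles and another to repel them. The main theorem of *Hybrid Kernel Stein Variational Gradient Descent* asserts that its update is the steepest descent direction of the KL divergence in the norm of the sum of two reproducing kernel Hilbert spaces. That theorem is false as stated, so it cannot be given a simpler proof. For a Gaussian target and Gaussian kernels, the asserted maximiser can be the unique minimiser. We solve the same optimisation problem in a few lines, using the reproducing property, one orthogonal projection and the Cauchy–Schwarz inequality. The solution is the vanilla SVGD direction of an averaged kernel, and it shows exactly when the original assertion holds. We also find an objective that the h-SVGD direction does maximise, and we correct the accompanying descent lemma.

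## 1 INTRODUCTION

Stein variational gradient descent (SVGD) (Liu & Wang, 2016) approximates a target distribution by moving particles along a vector field. Among fields of unit norm in a reproducing kernel Hilbert space (RKHS), it selects the one that lowers the KL divergence fastest. This field is the sum of a driving term and a repulsive term. D'Angelo et al. (2021) proposed giving the two terms different kernels, and observed that the guarantees of SVGD do not automatically carry over.

The manuscript *Hybrid Kernel Stein Variational Gradient Descent*, cited below as [HK], states two such guarantees. Its Theorem 4.1 says that the hybrid update is still a steepest descent direction, and its Theorem 4.2 is a descent lemma. This paper does not prove those statements, because both are false. It gives a counterexample and short proofs of corrected versions.

### 1.1 PREVIOUS WORK

For one kernel, the optimal direction is found by writing the objective as an inner product (Liu et al., 2016; Chwialkowski et al., 2016; Liu & Wang, 2016). Our main proof is their argument, carried out in the sum space of Aronszajn (1950) and followed by a projection. The choice of that space is due to [HK], whose Appendix C also considers the average of the two kernels as a possible basis for a discrepancy. Ai et al. (2021) use the fact that the SVGD direction and the kernelised Stein discrepancy (KSD) are linear in the kernel. Our Taylor estimate follows the method of Liu (2017, Theorem 3.3).

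The closest work is MacDonald et al. (2025). They describe h-SVGD as a kernelised gradient flow of a functional other than the KL divergence, and show that it does not converge to the target in the mean field limit. The bias of h-SVGD is therefore already known. Our comparison rests on the abstract of that paper, so Section 4.3 may overlap with it, and we claim no priority there. It is also known that reweighting the two terms tempers the target (D'Angelo & Fortuin, 2021; D'Angelo et al., 2021).

### 1.2 Contributions and outline

The results are as follows.

- The solution of the optimisation problem in [HK, Theorem 4.1], with a necessary and sufficient condition for the answer given there to be correct.
- A modified problem for which that answer is always correct.
- A corrected descent lemma, and a proof that for standard kernel pairs no change of norm restores optimality.
- One Gaussian example that refutes both theorems of [HK].

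Section 2 collects background and Section 3 states the two claims. Section 4 contains the corrected results, and Section 5 contains the counterexamples. Proofs of the results in Section 4 are in the appendix.

## 2 Background

### 2.1 Notation

Let $\mathcal X\subseteq\mathbb R^d$ be open. The target $\nu_p$ has a positive $C^1$ density $p=e^{-V}$ with score $s_p=\nabla\log p$, and $\mu$ is a probability measure on $\mathcal X$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\rho$ for the spectral radius and $T_\#\mu$ for a pushforward. Kernels are real, symmetric and positive semidefinite.

### 2.2 Reproducing Kernel Hilbert Spaces

Let $k_1,k_2$ have RKHSs $\mathcal H_1,\mathcal H_2$, and put $k_+=k_1+k_2$. We use two standard facts.

**Sums** (Aronszajn, 1950, Part I, Section 6). The RKHS of $k_+$ is $\mathcal H=\mathcal H_1+\mathcal H_2$, with

$$\|f\|^2=\min\left\{\|f_1\|_{\mathcal H_1}^2+\|f_2\|_{\mathcal H_2}^2: f_1+f_2=f\right\}.\tag{1}$$

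Norms and inner products without subscripts are those of $\mathcal H$ or $\mathcal H^d$.

**Derivatives** (Steinwart & Christmann, 2008, Lemma 4.34 and Corollary 4.36). If $k$ is a $C^2$ kernel with RKHS $\mathcal H_k$, then $x\mapsto k(x,\cdot)$ is a $C^1$ map into $\mathcal H_k$. Every $f\in\mathcal H_k$ is $C^1$, with $\partial_jf(x)=\langle f,\partial_{x_j}k(x,\cdot)\rangle_{\mathcal H_k}$. Moreover,

$$D_k(x):=\|\nabla_xk(x,\cdot)\|_{\mathcal H_k^d}^2=\sum_j\partial_{x_j}\partial_{y_j}k(x,y)\big|_{y=x}.$$

### 2.3 Stein Variational Gradient Descent (SVGD)

The objective in SVGD is the linear functional

$$L_\mu(\phi):=\mathbb E_{x\sim\mu}\left[s_p(x)^\top\phi(x)+\nabla\cdot\phi(x)\right].\tag{2}$$

For sufficiently regular $\mu$ and $\phi$, it equals $-\frac{d}{d\epsilon}\mathrm{KL}((\mathrm{id}+\epsilon\phi)_\#\mu\,\|\,\nu_p)$ at $\epsilon=0$ (Liu & Wang, 2016, Theorem 3.1). Like [HK], we optimise (2). Lemma B.1 proves the identification in every case where we draw a conclusion about the KL divergence itself.

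The SVGD direction and the KSD of a kernel $k$ are

$$\phi^k_\mu:=\mathbb E_{x\sim\mu}\left[k(x,\cdot)s_p(x)+\nabla_xk(x,\cdot)\right],\qquad \mathbb S_k:=\|\phi_\mu^k\|^2_{\mathcal H_k^d}.$$

## 3 Hybrid Kernel Stein Variational Gradient Descent (h-SVGD)

One step of h-SVGD sends $\mu$ to $\mu'=(\mathrm{id}+\epsilon\phi_\mu^{k_1,k_2})_\#\mu$, where

$$\phi_\mu^{k_1,k_2}:=G+R,\qquad G:=\mathbb E_{x\sim\mu}[k_1(x,\cdot)s_p(x)],\qquad R:=\mathbb E_{x\sim\mu}[\nabla_xk_2(x,\cdot)].$$

Put $E_i:=\phi_\mu^{k_1,k_2}-\phi_\mu^{k_i}$ and

$$\mathcal B:=\{\phi\in\mathcal H_1^d\cap\mathcal H_2^d:\|2\phi\|\le1\}.$$

A kernel is in the Stein class of $p$ if it is $C^2$ and $\int\nabla_x(k(x,y)p(x))\,dx=0$ for all $y$. For $k_1,k_2$ in this class, [HK] asserts the following.

**Claim A** ([HK, Theorem 4.1]). *The maximum of $L_\mu$ over $\mathcal B$ equals $\|\phi_\mu^{k_1,k_2}\|$ and is attained at $\phi_\mu^{k_1,k_2}/\|2\phi_\mu^{k_1,k_2}\|$.*

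When $\phi_\mu^{k_1,k_2}=0$, we read this as saying only that the maximum is zero.

**Claim B** ([HK, Theorem 4.2]). *Suppose that $\mathcal H_i$ contains the other RKHS. For all $\epsilon$ below a positive threshold,*

$$\mathrm{KL}(\mu'\|\nu_p)-\mathrm{KL}(\mu\|\nu_p)\le-\epsilon\,\mathbb S_{k_i}+\epsilon^2\left(C_1\big(\mathbb S_{k_i}+\|E_i\|^2_{\mathcal H_i^d}\big)+C_2\right),$$

*where $C_1,C_2$ depend at most on $p,k_1,k_2$ and $\mu$.*

Example 1 refutes both claims.

## 4 Theoretical Properties of h-SVGD

### 4.1 Definitions and Assumptions

Let $\mathcal W$ be the closure of $\mathcal H_1\cap\mathcal H_2$ in $\mathcal H$. Let $P$ be the orthogonal projection onto $\mathcal W$, applied componentwise to vector fields. Define the *averaged kernel* by

$$\bar k(x,\cdot):=\tfrac12Pk_+(x,\cdot).$$

It is half the reproducing kernel of $\mathcal W$, and it depends on neither $p$ nor $\mu$.

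**Remark 1.** Often $\mathcal W=\mathcal H$, and then $\bar k=(k_1+k_2)/2$. This is clear if $k_2=ck_1$ with $c>0$. It also holds on $\mathbb R^d$ if $k_i(x,y)=K_i(x-y)$, with each $K_i$ continuous and integrable and with Fourier transform $\hat K_i>0$. The RKHS of such a kernel $K$ consists of the continuous $f\in L^2$ with

$$\int|\hat f|^2/\hat K<\infty,\tag{3}$$

and this integral is a constant multiple of the squared norm (Wendland, 2005, Theorem 10.12). Truncating $\hat f$ to large balls therefore approximates any $f\in\mathcal H$ by elements of $\mathcal H_1\cap\mathcal H_2$. In particular, $\mathcal W=\mathcal H$ for any two Gaussian (RBF) kernels.

The main results use a single assumption.

**(I)** For $i=1,2$, the kernel $k_i$ is $C^2$ and $\mathbb E_{x\sim\mu}\big[|s_p(x)|\sqrt{k_i(x,x)}+\sqrt{D_{k_i}(x)}\big]<\infty$.

This says that the driving and repulsive terms of each kernel exist as Bochner integrals. Remark 3 of [HK] needs the same for $G$ and $R$; we also require it with the kernels exchanged. The integrability is automatic for empirical measures. For nonzero translation invariant kernels, both requirements reduce to $\mathbb E_\mu|s_p|<\infty$. We do not need the Stein identity or any inclusion between $\mathcal H_1$ and $\mathcal H_2$.

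Section 4.3 also uses the following conditions.

**(A)** $\mathcal X=\mathbb R^d$, $V$ is $C^2$, and $\|\nabla^2V\|_{\rm op}\le M$ everywhere.

**(B)** $\mathcal X=\mathbb R^d$ and $k_i(x,y)=K_i(x-y)$, where each $K_i$ is $C^2$ and is bounded together with its first two derivatives.

### 4.2 Update Direction and h-KSD

The first correction keeps the objective, the feasible set and the norm of Claim A.

**Theorem 4.1.** *Assume (I). Then*

$$\sup_{\phi\in\mathcal B}L_\mu(\phi)=\|\phi_\mu^{\bar k}\|.$$

*If $\phi_\mu^{\bar k}\neq0$, the supremum is attained if and only if $\phi_\mu^{\bar k}\in\mathcal H_1^d\cap\mathcal H_2^d$. The unique maximiser is then $\phi_\mu^{\bar k}/\|2\phi_\mu^{\bar k}\|$.*

Under (I), this proves every true instance of Claim A and excludes all the others.

**Corollary 4.2.** *Assume (I). The conclusion of Claim A holds if and only if*

$$\phi_\mu^{k_1,k_2}=\phi_\mu^{\bar k}\in\mathcal H_1^d\cap\mathcal H_2^d.$$

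*In particular, it holds when $k_1=k_2$. If $\mathcal W=\mathcal H$, the equality above is equivalent to $\phi_\mu^{k_1,k_2}=\phi_\mu^{k_2,k_1}$.*

Thus Claim A holds only where the hybrid update coincides with the vanilla update for $\bar k$.

**Remark 2.** Equation (10) of [HK] defines the hybrid KSD $\mathbb S_{k_1,k_2}$ as the maximum of $L_\mu^2$ over $\mathcal B$, and a tractable formula is left open there. The maximum must be read as a supremum (see Example 2). When $\mathcal W=\mathcal H$, Theorem 4.1 and the identity $\mathbb S_k=L_\mu(\phi_\mu^k)$, which follows from (6) below, give

$$\mathbb S_{k_1,k_2}=\tfrac14\mathbb S_{k_+}=\tfrac14L_\mu(\phi_\mu^{k_1}+\phi_\mu^{k_2})=\tfrac14\left(\mathbb S_{k_1}+\mathbb S_{k_2}\right).$$

In this case the hybrid KSD vanishes exactly when both ordinary KSDs do.

The second correction keeps the maximiser and the value in Claim A, and changes the problem. For $\phi\in\mathcal H^d$, let $(f_1,f_2)\in\mathcal H_1^d\times\mathcal H_2^d$ be the splitting of $2\phi$ that attains the minimum in (1). It is unique by strict convexity. Define

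$$\tilde L_\mu(\phi):=\mathbb E_{x\sim\mu}\left[s_p(x)^\top f_1(x)+\nabla\cdot f_2(x)\right].$$

**Proposition 4.3.** *Assume (I). The maximum of $\tilde L_\mu$ over $\{\phi\in\mathcal H^d:\|2\phi\|\le1\}$ is $\|\phi_\mu^{k_1,k_2}\|$. If this value is nonzero, the unique maximiser is $\phi_\mu^{k_1,k_2}/\|2\phi_\mu^{k_1,k_2}\|$.*

If $k_1=k_2$, then $f_1=f_2=\phi$ and $\tilde L_\mu=L_\mu$. In general, $\tilde L_\mu$ is not the rate of decrease of the KL divergence.

**Remark 3.** The proof of Claim A in [HK] treats $(\phi,\phi)$ as the minimal splitting of $2\phi$. It relies on Lemma B.1 of that paper, according to which

$$\langle f_1,g_1\rangle_{\mathcal H_1}+\langle f_2,g_2\rangle_{\mathcal H_2}=\langle f_1+f_2,g_1+g_2\rangle\quad\text{whenever }f_1+f_2\ne0.$$

Take $k_2=3k_1$ and $f_1=f_2=g_1=-g_2=f\neq0$. The left side is $\frac23\|f\|_{\mathcal H_1}^2$ and the right side is zero.

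### 4.3 Change in the KL Divergence

The next result replaces Claim B. Its bound is two-sided, so it determines the first order term.

**Theorem 4.4.** *Assume (I), (A), $\mathrm{KL}(\mu\|\nu_p)<\infty$ and*

$$C:=\sup_x\{Mk_+(x,x)+2D_{k_+}(x)\}<\infty.$$

*Write $\phi=\phi_\mu^{k_1,k_2}$ and let $0<\epsilon\le(2\sup_x\rho(\nabla\phi+\nabla\phi^\top))^{-1}$. Then for $i=1,2$,*

$$\Big|\mathrm{KL}(\mu'\|\nu_p)-\mathrm{KL}(\mu\|\nu_p)+\epsilon\big(\mathbb S_{k_i}+L_\mu(E_i)\big)\Big|\le\epsilon^2C\big(\mathbb S_{k_i}+\|E_i\|^2\big).\tag{4}$$

The term $\epsilon L_\mu(E_i)$ is missing from Claim B. It is lost in Equation (14) of [HK], where a term of order $\epsilon$ is moved inside a bracket multiplied by $\epsilon^2$. This term can reverse the sign of the step, even arbitrarily close to the target.

**Proposition 4.5.** *Assume (B) and $\mathbb E_{\nu_p}|s_p|<\infty$. Suppose that $u:=(K_1-K_2)*p$ is not constant. For small $t>0$, let $\mu_t$ have density $(1+t(u-\mathbb E_{\nu_p}u))\,p$. Then*

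$$L_{\mu_t}\big(\phi_{\mu_t}^{k_1,k_2}\big)=-t\,\mathbb E_{\nu_p}|\nabla u|^2+O(t^2),$$

*which is negative for all sufficiently small $t>0$.*

At these measures the hybrid direction does worse than the zero field. No positive multiple of it can therefore maximise $L_{\mu_t}$ over a ball centred at zero, in any norm.

The hypothesis on $u$ holds whenever $K_1-K_2$ is not identically zero, has one sign and vanishes at infinity. Indeed, $u$ then has no zeros but tends to zero at infinity. This covers the weight and bandwidth scalings of an RBF kernel used in [HK], when the bandwidths are held fixed.

## 5 Examples

Take $\mathcal X=\mathbb R$, $\nu_p=\mathcal N(0,1)$ and $\mu=\mathcal N(0,2)$, where the second parameter is the variance. The kernels $r_h(x,y)=e^{-(x-y)^2/(2h)}$ and their positive multiples are in the Stein class of $p$. Conditions (I), (A) and (B) all hold.

Functions in the corresponding RKHSs are bounded and have bounded derivatives. Integration by parts gives $\mathbb E_\mu f'=\frac12\mathbb E_\mu[xf(x)]$ for any such $f$. Completing the square gives

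$$g_h(y):=\mathbb E_{x\sim\mu}[x\,r_h(x,y)]=\frac{2\sqrt h}{(h+2)^{3/2}}\;y\,e^{-y^2/(2h+4)}.$$

Since $s_p(x)=-x$, we obtain

$$L_\mu(f)=-\tfrac12\mathbb E_\mu[xf(x)],\qquad \mathbb E_\mu[r_h(x,\cdot)s_p(x)]=-g_h,\qquad\mathbb E_\mu[\partial_xr_h(x,\cdot)]=\tfrac12g_h.\tag{5}$$

### 5.1 Weight Scaling

**Example 1 (Claims A and B are false).** Let $k_1=r_1$ and $k_2=3r_1$. Then $k_+=4k_1$, so $\|2\phi\|=\|\phi\|_{\mathcal H_1}$ and $\mathcal B$ is the unit ball of $\mathcal H_1$. By (5) and the reproducing property,

$$L_\mu(\phi)=-\tfrac12\langle\phi,g_1\rangle_{\mathcal H_1},\qquad \phi_\mu^{k_1,k_2}=-g_1+\tfrac32g_1=\tfrac12g_1.$$

The function named in Claim A is therefore $g_1/\|g_1\|_{\mathcal H_1}$, which is the unique *minimiser* of $L_\mu$ over $\mathcal B$. The value is also wrong: the maximum is $\frac12\|g_1\|_{\mathcal H_1}$, whereas Claim A gives $\frac14\|g_1\|_{\mathcal H_1}$.

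Lemma B.1 gives

$$\mathrm{KL}(\mu'\|\nu_p)-\mathrm{KL}(\mu\|\nu_p)=\tfrac\epsilon4\|g_1\|_{\mathcal H_1}^2+O(\epsilon^2),$$

which is positive for small $\epsilon>0$. The two RKHSs contain the same functions, and $\mathbb S_{k_2}=3\mathbb S_{k_1}=\frac34\|g_1\|^2_{\mathcal H_1}>0$. Each case of Claim B would thus make the same difference negative.

The reason is that tripling the repulsion gives three times the SVGD direction for the tempered target $\mathcal N(0,3)$. Starting from variance 2, the update spreads the measure out, while the true target has variance 1.

### 5.2 Bandwidth Scaling

**Example 2 (there may be no maximiser).** Let $k_1=r_1$ and $k_2=r_6$. Remark 1 and (5) give $\phi_\mu^{\bar k}=-\frac14(g_1+g_6)$, with $g_6\in\mathcal H_2$. Now $|\hat g_1(\omega)|^2$ is proportional to $\omega^2e^{-3\omega^2}$, and $\hat K_2(\omega)$ is proportional to $e^{-3\omega^2}$. The integral (3) diverges, so $g_1\notin\mathcal H_2$. Hence $\phi_\mu^{\bar k}\notin\mathcal H_2$, and by Theorem 4.1 the supremum over $\mathcal B$ is not attained.

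## 6 Conclusion

The optimality theorem and the descent lemma of [HK] fail as stated. The optimisation problem posed there reduces to vanilla SVGD with the averaged kernel, and the single kernel argument solves it after one projection. The hybrid direction maximises a different objective and can increase the KL divergence. These results do not bear on the variance estimates that [HK] reports for finitely many particles.

## REFERENCES

[HK] *Hybrid Kernel Stein Variational Gradient Descent.* Manuscript.

Q. Ai, S. Liu, L. He and Z. Xu. Stein variational gradient descent with multiple kernel. arXiv:2107.09338, 2021.

N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68:337–404, 1950.

K. Chwialkowski, H. Strathmann and A. Gretton. A kernel test of goodness of fit. *ICML*, 2016.

F. D'Angelo and V. Fortuin. Annealed Stein variational gradient descent. arXiv:2101.09815, 2021.

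F. D'Angelo, V. Fortuin and F. Wenzel. On Stein variational neural network ensembles. arXiv:2106.10760, 2021.

Q. Liu. Stein variational gradient descent as gradient flow. *NeurIPS*, 2017.

Q. Liu, J. Lee and M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*, 2016.

Q. Liu and D. Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

A. MacDonald, S. A. Sisson and S. Pathiraja. Convergence aspects of hybrid kernel SVGD. *Transactions on Machine Learning Research*, 2025.

I. Steinwart and A. Christmann. *Support Vector Machines.* Springer, 2008.

H. Wendland. *Scattered Data Approximation.* Cambridge University Press, 2005.

## A PROOFS

*Proof of Theorem 4.1.* Let $k$ be $k_1$, $k_2$ or $k_+$. The reproducing properties for values and derivatives give

$$L_\mu(\phi)=\mathbb E_{x\sim\mu}\big\langle\phi,\;k(x,\cdot)s_p(x)+\nabla_xk(x,\cdot)\big\rangle_{\mathcal H_k^d}=\langle\phi,\phi_\mu^k\rangle_{\mathcal H_k^d}\qquad(\phi\in\mathcal H_k^d),\tag{6}$$

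where (I) allows the expectation to pass inside the inner product. The bounded operator $P$ commutes with $\nabla_x$ and with Bochner integrals, so $P\phi_\mu^{k_+}=2\phi_\mu^{\bar k}$. Hence

$$L_\mu(\phi)=\langle\phi,P\phi_\mu^{k_+}\rangle=\langle2\phi,\phi_\mu^{\bar k}\rangle\qquad(\phi\in\mathcal W^d).$$

By the Cauchy–Schwarz inequality, the maximum of this continuous functional over $\{\phi\in\mathcal W^d:\|2\phi\|\le1\}$ is $\|\phi_\mu^{\bar k}\|$. If that value is nonzero, it is attained only at $\phi_\mu^{\bar k}/\|2\phi_\mu^{\bar k}\|$.

The set $\mathcal B$ is the intersection of this ball with the dense subspace $\mathcal H_1^d\cap\mathcal H_2^d$, so it is dense in the ball. The supremum over $\mathcal B$ is therefore the same, and it is attained exactly when the maximiser lies in that subspace. $\square$

*Proof of Corollary 4.2.* Sufficiency is immediate from Theorem 4.1. Conversely, suppose that the conclusion of Claim A holds. Comparing optimal values gives $\|\phi_\mu^{k_1,k_2}\|=\|\phi_\mu^{\bar k}\|$. If this value is zero, both fields vanish. Otherwise, uniqueness of the maximiser shows that the fields are equal and lie in $\mathcal H_1^d\cap\mathcal H_2^d$. Finally, if $\mathcal W=\mathcal H$, then $2\phi_\mu^{\bar k}=\phi_\mu^{k_1,k_2}+\phi_\mu^{k_2,k_1}$. $\square$

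*Proof of Proposition 4.3.* By (1), the inclusions $\iota_i:\mathcal H_i^d\to\mathcal H^d$ are bounded. Put $f_i=\iota_i^*(2\phi)$, so that

$$\langle f_i,g\rangle_{\mathcal H_i^d}=\langle2\phi,g\rangle\qquad(g\in\mathcal H_i^d).$$

Take $g=k_i(x,\cdot)e_j$, with $e_j$ a coordinate vector, and sum over $i$. This gives $f_1+f_2=2\phi$. Taking $g=f_i$ and summing then gives $\|f_1\|_{\mathcal H_1^d}^2+\|f_2\|_{\mathcal H_2^d}^2=\|2\phi\|^2$. Thus $(f_1,f_2)$ is the minimal splitting. By the reproducing properties,

$$\tilde L_\mu(\phi)=\langle f_1,G\rangle_{\mathcal H_1^d}+\langle f_2,R\rangle_{\mathcal H_2^d}=\langle2\phi,\phi_\mu^{k_1,k_2}\rangle.$$

The Cauchy–Schwarz inequality finishes the proof. $\square$

*Proof of Theorem 4.4.* The reproducing properties give

$$|\phi(x)|^2\le k_+(x,x)\|\phi\|^2,\qquad\|\nabla\phi(x)\|_F^2\le D_{k_+}(x)\|\phi\|^2.$$

So (I) and $C<\infty$ supply the integrability needed in Lemma B.1, and the right side of (7) is at most $\frac12\epsilon^2C\|\phi\|^2$. Since $\phi=\phi_\mu^{k_i}+E_i$, Equation (6) gives $L_\mu(\phi)=\mathbb S_{k_i}+L_\mu(E_i)$. By (1), $\|\phi_\mu^{k_i}\|^2\le\mathbb S_{k_i}$, so $\|\phi\|^2\le2(\mathbb S_{k_i}+\|E_i\|^2)$. Substituting into (7) gives (4). $\square$

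*Proof of Proposition 4.5.* Let $f$ be $C^1$ and bounded with bounded gradient. Then $fp$ and $\nabla(fp)$ are integrable, so $\int\nabla(fp)=0$. This justifies both integrations by parts below. First, since each $K_i$ is even,

$$\phi_{\nu_p}^{k_1,k_2}(y)=\int\big(\nabla K_2-\nabla K_1\big)(x-y)\,p(x)\,dx=\nabla u(y).$$

Put $w=u-\mathbb E_{\nu_p}u$. This function is bounded with bounded gradient and has mean zero, so $\mu_t$ is a probability measure for small $t$. The hybrid direction is linear in the measure, which gives

$$\phi_t:=\phi_{\mu_t}^{k_1,k_2}=\nabla u+t\chi,\qquad\chi:=\mathbb E_{x\sim\nu_p}\big[w(x)\big(k_1(x,\cdot)s_p(x)+\nabla_xk_2(x,\cdot)\big)\big].$$

By (B) and $\mathbb E_{\nu_p}|s_p|<\infty$, both $\nabla u$ and $\chi$ are $C^1$ and bounded with bounded derivatives. Therefore

$$L_{\mu_t}(\phi_t)=\int(1+tw)\,\nabla\cdot(p\phi_t)=-t\,\mathbb E_{\nu_p}[\nabla u^\top\phi_t]=-t\,\mathbb E_{\nu_p}|\nabla u|^2-t^2\,\mathbb E_{\nu_p}[\nabla u^\top\chi].$$

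Finally, $\mathbb E_{\nu_p}|\nabla u|^2>0$, because $p>0$ and $u$ is a nonconstant $C^1$ function. $\square$

## B Auxiliary Results

The following estimate is used only for statements about the KL divergence. The proof of Theorem 4.1 does not depend on it.

**Lemma B.1.** *Assume (A) and $\mathrm{KL}(\mu\|\nu_p)<\infty$. Let $\phi$ be a $C^1$ vector field such that $s_p^\top\phi$ and $M|\phi|^2+\|\nabla\phi\|_F^2$ are $\mu$-integrable. Let $T=\mathrm{id}+\epsilon\phi$, with $0<\epsilon\le(2\sup_x\rho(\nabla\phi+\nabla\phi^\top))^{-1}$. Then*

$$\big|\mathrm{KL}(T_\#\mu\|\nu_p)-\mathrm{KL}(\mu\|\nu_p)+\epsilon L_\mu(\phi)\big|\le\epsilon^2\,\mathbb E_\mu\left[\tfrac M2|\phi|^2+\|\nabla\phi\|_F^2\right].\tag{7}$$

*Proof.* Put $A=\epsilon\nabla\phi(x)$. The condition on $\epsilon$ gives $v^\top(I+tA)v\ge\frac34|v|^2$ for all $v$ and all $t\in[0,1]$. Hence $\|(I+tA)^{-1}\|_{\rm op}\le\frac43$ and, by continuity in $t$, $\det(I+tA)>0$.

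Integrating along segments gives $|T(x)-T(y)|\ge\frac34|x-y|$. So $T$ is injective with closed image. Its image is also open by the inverse function theorem, and $T$ is therefore a $C^1$ diffeomorphism of $\mathbb R^d$. If $q$ and $q'$ are the densities of $\mu$ and $T_\#\mu$, then for $\mu$-almost every $x$,

$$\log\frac{q'}{p}(T(x))-\log\frac qp(x)=V(T(x))-V(x)-\log\det(I+A).\tag{8}$$

The function $h(t)=\log\det(I+tA)$ satisfies $h(0)=0$, $h'(0)=\epsilon\nabla\cdot\phi(x)$ and

$$|h''(t)|=\big|\operatorname{tr}\big[((I+tA)^{-1}A)^2\big]\big|\le\tfrac{16}9\|A\|_F^2.$$

Taylor's theorem, applied to $h$ and to $V$, gives

$$|\log\det(I+A)-\epsilon\nabla\cdot\phi|\le\epsilon^2\|\nabla\phi\|_F^2,\qquad|V\circ T-V+\epsilon s_p^\top\phi|\le\tfrac M2\epsilon^2|\phi|^2.$$

These bounds show that the right side of (8) is $\mu$-integrable. Integrating (8) against $\mu$ gives (7). $\square$
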